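# Spatial Weights Matrix Averaging for Leave-One-Out Prediction under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each candidate spatial weights matrix yields a rule for predicting the outcome of one unit from the outcomes of the others. This paper combines $S$ such rules into one leave-one-out predictor, using a single cross section of $n$ units and no probability model. The rules are affine, a known $\Lambda$ bounds the row and column sums of their absolute and squared coefficients, and a known $M$ bounds their prediction errors. For every data vector obeying the error bound, the total squared error of an explicit predictor exceeds that of the best rule by $O(M^2\Lambda\log S)$. The minimax excess has order $M^2\min(n,\Lambda\log S)$. Under the same bounds and any joint distribution, ordinary jackknife model averaging is asymptotically optimal in risk for the leave-one-out conditional means, provided that the optimal risk dominates an explicit remainder. Jackknife selection need not be. Unbounded outcomes are handled by truncation, and a matching theory is given for nonlinear rules with few neighbors and finitely many outcome values.

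JEL classification: C21; C52; C53

Keywords: Jackknife, Model Averaging, Oracle Inequality, Spatial Prediction, Spatial Weights Matrix

## 1 Introduction

The spatial autoregressive (SAR) model of Cliff and Ord (1973) describes cross sectional dependence through a weights matrix, and researchers usually have several plausible matrices at hand. Zhang and Yu (2014) choose among them, or average over them, with a Mallows type criterion. Their optimality theorems require that the data follow some SAR model with a bounded variance matrix, that the fitted models stay away from the unit root, and that the risk of every candidate diverges. Yet a researcher compares weights matrices precisely because the dependence is unknown. This paper asks whether they can be combined optimally with no assumption on the dependence at all.

Two features of their study lead to this question. First, they observe that their variance estimator need not be consistent. Second, their rice price application has only an intercept, and its estimated spatial coefficients lie between 0.86 and 0.98. With an intercept only, every row-normalized matrix gives a constant vector as the fitted mean, so their loss says little about the matrix. What does distinguish the matrices is how well they predict the price in one prefecture from the prices in the others. We adopt this loss. Our target therefore differs from theirs, and our theorems do not contain theirs.

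The main result is an inequality that holds for individual data vectors. Suppose that the candidates have bounded row and column sums and bounded prediction errors. We construct a predictor that never looks at the outcome it is predicting, and whose total squared error is within $O(\log S)$ of the best candidate chosen in hindsight. This order cannot be improved. Since the inequality is not probabilistic, it allows common shocks, long range dependence, heteroskedasticity and any misspecification.

Earlier optimality results for averaging restrict the errors. Hansen and Racine (2012) study jackknife averaging with independent errors, and Zhang et al. (2013) allow dependence under conditions on the error process. Leung and Barron (2006), Bellec (2018) and Peng (2026) give finite sample bounds for projection or affine estimators of a mean. Bellec and Zhang (2021) and Barnhard (2026) treat nonlinear estimators under normal errors with known variance. For a single dependent sample, Chatterjee (2007) and Dagan et al. (2021) analyze the pseudo-likelihood of Besag (1975) when the data come from an Ising model. Weissman et al. (2005) and Ordentlich (2013) compete with two-sided rules for arbitrary signals, but assume independent noise from a known channel.

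For time series, a model-free remainder of order $\log S$ is classical (Vovk, 1990; Cesa-Bianchi and Lugosi, 2006). Its proof needs an ordering in which each prediction uses only earlier outcomes. For predictors that do not use other units' outcomes, Forster and Warmuth (2002) obtain leave-one-out bounds in linear regression, and Høgsgaard et al. (2026) show that exponential weights are optimal in expectation with independent data. If all candidates share one sparse graph, the coding device of Besag (1974) removes the dependence on other outcomes. It does not help with dense distance-decay matrices, or with many different graphs.

Exponential weights and leave-one-out stability arguments are thus not new. The new difficulty is that the withheld outcome also enters the predictions for its neighbors, which are used to score the candidates. Because of this feedback, leave-one-out exponential weights with a fixed tuning constant can have an excess error proportional to $n$. Our contribution is a correction that turns any such instability into a gain in prediction.

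Section 2 describes the candidates and the loss. Section 3 gives the procedure, its oracle inequality and the lower bound. Section 4 treats ordinary jackknife averaging and selection, and Section 5 treats nonlinear candidates. Section 6 concludes, and the Appendices contain the proofs.

## 2 Model and Prediction

Let $y$ be the $n\times1$ vector of outcomes and let $y_{-i}$ omit its $i$th element. A vector $\widehat y$ is a *leave-one-out predictor* if each $\widehat y_i$ is a Borel function of $y_{-i}$. Regressors and weights matrices are fixed and may be used freely.

The SAR model
$$y=\rho Wy+X\beta+\epsilon \tag{1}$$
serves only as a source of predictors. Here $X$ is $n\times p$ and $W$ has zero diagonal. Put $A=I_n-\rho W$ and let $D$ be the diagonal part of $A^{\mathrm T}A$. With i.i.d. normal disturbances, $E(y_i\mid y_{-i})$ is the $i$th element of
$$f(y)=y-D^{-1}A^{\mathrm T}(Ay-X\beta). \tag{2}$$
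This is the full information predictor of Kelejian and Prucha (2007). Since $D_{ii}\ge1$ and $A$ is not inverted, (2) remains well defined at the unit root.

More generally, a *candidate* is a rule
$$f_s(y)=y-r_s(y),\qquad r_s(y)=B_sy-b_s, \tag{3}$$
where $B_s$ has unit diagonal, so that $f_s$ is a leave-one-out predictor. This covers (2), and also the conditional autoregression $\rho Wy+X\beta$. The jackknife criterion is $C_s(y)=\|r_s(y)\|^2$.

When $y$ is random and integrable, define $m_i=E(y_i\mid y_{-i})$, the loss $L_s=\|f_s(y)-m\|^2$ and the risk $R_s=E(L_s)$. For any leave-one-out predictor with square integrable errors, conditioning on $y_{-i}$ gives
$$E\|y-\widehat y\|^2=E\|y-m\|^2+E\|\widehat y-m\|^2. \tag{4}$$
Hence $C_s$ is unbiased for $R_s$ up to a common constant, with no penalty and no variance estimator.

This risk responds to the dependence even without regressors. If $y$ follows a normal SAR model with variance matrix $\Omega$, and its own predictor has matrix $B_0$, then $R_s\ge\lambda_{\min}(\Omega)\|B_s-B_0\|_F^2$.

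Identity (4) does not apply to the candidate that minimizes $C_s$, because that choice depends on every $y_i$. The question is whether a leave-one-out predictor can nevertheless come close to $\min_sC_s(y)$.

## 3 Weights Matrix Aggregation Method and Its Finite Sample Optimality

Let the pairs $(B_s,b_s)$ range over a compact set, for instance a finite list, and let $\pi$ be a probability measure on this set.

**Assumption 1** *For every $s$, all row sums and column sums of the matrices $(|B_{s,ij}|)$ and $(B_{s,ij}^2)$ are at most $\Lambda$.*

**Assumption 2** *The observed $y$ satisfies $\|r_s(y)\|_\infty\le M$ for every $s$.*

Assumption 1 is the usual summability condition of spatial econometrics, imposed only on the candidates. It allows dense and directed matrices, and it can be checked directly. Assumption 2 bounds prediction errors, not the level of the outcomes. Corollary 1 below replaces it by a truncation term.

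Fix $\delta\in(0,1]$ and set $\eta=\delta/(10^4\Lambda M^2)$. The choice $\delta=1$ suffices in this section. The procedure has three steps.

*Step 1: weights.* For $x\in\mathbb R^n$, let $q(ds;x)$ be the probability measure proportional to $\exp\{-\eta C_s(x)\}\pi(ds)$. Put $\bar f(x)=\int f_s(x)\,q(ds;x)$.

*Step 2: imputation.* Let $y^{i\to z}$ be $y$ with its $i$th element replaced by $z$. Let $z_i$ be the smallest solution of
$$z=\bar f_i(y^{i\to z}). \tag{5}$$
The right side is continuous and bounded in $z$. Thus $z_i$ exists, and it is a lower semicontinuous function of $y_{-i}$. Write $y^{(i)}=y^{i\to z_i}$ and $q^{(i)}=q(\cdot\,;y^{(i)})$.

*Step 3: correction.* For an ordered pair $(s,t)$, define
$$G=\frac{B_s-B_t}{2\Lambda},\qquad P=\frac{B_s}{2\Lambda},\qquad g_0(x)=r_s(x)-r_t(x),\qquad g_k(x)=GP^{k-1}r_s(x)\quad(k\ge1),$$
and
$$\phi^{st}(x)=\sum_{k\ge0}(GP^k)^{\mathrm T}\{g_{k+1}(x)-g_k(x)\}, \tag{6}$$
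$$\psi_i^{st}(x)=\sum_{j=1}^nG_{ij}\Big(\frac{|r_{s,j}(x)|}{M}-|B_{s,ji}|\Big)_+^4\,\{G^{\mathrm T}r_s(x)\}_j . \tag{7}$$
The series in (6) converges geometrically. With $h_i^{st}=\phi_i^{st}(y^{(i)})+\psi_i^{st}(y^{(i)})/260$, the predictor is
$$\widehat y_i=z_i+\frac{\delta}{32}\iint h_i^{st}\,q^{(i)}(ds)\,q^{(i)}(dt). \tag{8}$$
Everything in (8) is computed from $y^{(i)}$, so $\widehat y$ is a leave-one-out predictor.

**Theorem 1** *Under Assumption 1, for every $y$ satisfying Assumption 2,*
$$\|y-\widehat y\|^2+\frac1{6\delta}\|\widehat y-\bar f(y)\|^2\le\int C_s(y)\,q(ds;y). \tag{9}$$
*In particular, with $S$ candidates, uniform $\pi$ and $\delta=1$,*
$$\|y-\widehat y\|^2\le\min_sC_s(y)+10^4M^2\Lambda\log S. \tag{10}$$

By (4), it follows that $E\|\widehat y-m\|^2\le\min_sR_s+10^4M^2\Lambda\log S$ for every distribution under which Assumption 2 holds almost surely. The leading constant is one, the remainder does not involve $n$, and a correctly specified candidate is allowed.

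The idea of the correction is as follows. The weights react strongly to $y_i$ if two candidates give it very different coefficients, or if other units' residuals line up with that difference. When the candidates' predictions also differ, averaging gains enough to pay for the instability. When they do not, the residuals are predictable, and (6) and (7) predict them.

**Remark:** Step 3 cannot be dropped. Split $n=2k$ units, with $k$ even, into groups $\mathcal I$ and $\mathcal J$ of size $k$. Let $a=\tanh(2\eta)$. Candidate $f_+$ predicts $a$ on $\mathcal I$, and on $\mathcal J$ it predicts the mean outcome of $\mathcal I$. Let $f_-=-f_+$ and let $\pi$ be uniform. Take outcomes $\pm1$ summing to zero on $\mathcal I$, and outcomes $1$ on $\mathcal J$. The assumptions hold with $\Lambda=M=2$, and $C_\pm=k(2+a^2)$.

On $\mathcal J$ we have $z_i=0$. On $\mathcal I$, equation (5) reads $z_i=-a\tanh\{2\eta(1+a)(y_i-z_i)\}$. So $z_i$ and $y_i$ have opposite signs, and $|z_i|\ge a^2$. Therefore
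$$\|y-z\|^2-\min(C_+,C_-)\ge (n/2)\tanh^2(2\eta).$$

To assess (10), define the minimax excess error
$$\mathcal R=\sup_{f_1,\ldots,f_S}\ \inf_{\widehat y}\ \sup_y\Big\{\|y-\widehat y\|^2-\min_sC_s(y)\Big\}.$$
Here the candidates satisfy Assumption 1, $\widehat y$ is any leave-one-out predictor, and $y$ satisfies Assumption 2.

**Theorem 2** *For all $n\ge1$, $S\ge2$, $\Lambda\ge1$ and $M>0$,*
$$\tfrac1{48}M^2\min(n,\Lambda\log S)\le\mathcal R\le10^4M^2\min(n,\Lambda\log S). \tag{11}$$

The order is thus exact in all four quantities, and neither assumption can simply be removed. For fixed $M$, the excess error per unit vanishes if and only if $\Lambda\log S=o(n)$.

We now return to (2), with unknown $\rho$ and $\beta$ and unrestricted outcomes. Write $C_{s,\rho,\beta}$ for the criterion of (2) with $W=W_s$.

**Corollary 1** *Let $W_1,\ldots,W_S$ have zero diagonals and absolute row and column sums at most $c_W$. Fix $T>0$ and let $\Theta=\{(s,\rho,\beta):|\rho|\le1,\ \|X\beta\|_\infty\le T\}$. There is a leave-one-out predictor such that, for every $y\in\mathbb R^n$,*
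$$\|y-\widehat y\|^2\le\inf_\Theta C_{s,\rho,\beta}(y)+c\,T^2\{\log S+(p+1)\log(3n)\}+c\sum_{i=1}^ny_i^2\,1\{|y_i|>T\}, \tag{12}$$
*where $c$ depends only on $c_W$.*

The benchmark in (12) tunes the matrix, $\rho$ and $\beta$ after seeing all outcomes. Suppose that the marginal distributions of the $y_i$ have uniformly sub-Gaussian tails, and take $T$ to be a large multiple of $(\log n)^{1/2}$. Then (4) gives an excess risk of order at most $\{\log S+(p+1)\log n\}\log n$, whatever the joint distribution.

## 4 Jackknife Model Averaging and Its Asymptotic Optimality

Inequality (9) is also a tool for studying procedures that use no imputation, correction or tuning. Take $S\ge2$ candidates and let $\mathcal H=\{w\in[0,1]^S:\sum_sw_s=1\}$. Define
$$f_w=\sum_sw_sf_s(y),\qquad C(w)=\|y-f_w\|^2,\qquad L(w)=\|f_w-m\|^2.$$
Jackknife averaging solves the quadratic program $\widehat w=\arg\min_{w\in\mathcal H}C(w)$. Jackknife selection takes $\widehat s=\arg\min_sC_s$. Neither uses $\Lambda$ or $M$. Put
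$$\xi_n=\inf_{w\in\mathcal H}E\{L(w)\},\qquad \Psi_n=M^2\min\{10^4\Lambda S,\ 300(n\Lambda\log S)^{1/2}\}.$$

**Theorem 3** *Let Assumption 1 hold. Let $y$ be any integrable random vector that satisfies Assumption 2 almost surely.*

*(i) For every $\delta\in(0,1]$,*
$$E\{L(\widehat w)\}\le(1+7\delta)(\xi_n+2\delta^{-2}\Psi_n). \tag{13}$$
*Consequently, $\limsup_{n\to\infty}E\{L(\widehat w)\}/\xi_n\le1$ whenever $\Psi_n/\xi_n\to0$.*

*(ii) $E(L_{\widehat s})\le9(\min_sR_s+10^4M^2\Lambda\log S)$.*

*(iii) There are examples with $S=2$, $\Lambda=1$ and $M=2$ in which $\min_sR_s$ has order $n$ and $E(L_{\widehat s})/\min_sR_s\to5/3$ along odd $n$.*

Part (i) is optimality in risk, whereas Zhang and Yu (2014) consider ratios of realized losses. For fixed $S$, $\Lambda$ and $M$, it requires only $\xi_n\to\infty$. For fixed $\Lambda$ and $M$ and $\xi_n$ of order $n$, it allows $\log S=o(n)$. The two orders in $\Psi_n$ are those familiar from convex aggregation with independent errors (Tsybakov, 2003).

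Part (iii) separates the two procedures. In the setting of Zhang and Yu (2014), selection and averaging are both optimal within their classes. For the jackknife under arbitrary dependence, averaging keeps this property, while selection is guaranteed only up to a constant factor.

## 5 Nonlinear Candidates

For discrete outcomes, weights matrices often enter nonlinear rules such as the autologistic model. The logarithmic remainder persists if each rule is local, and each rule may have its own graph.

**Assumption 3** *Outcomes lie in a finite set $\mathcal Y\subset[-1,1]$. Each $f_s:\mathcal Y^n\to[-1,1]^n$ is a leave-one-out predictor. Each of its elements depends on at most $k$ outcomes, and each outcome enters at most $k$ of its elements.*

**Theorem 4** *Under Assumption 3, there are weights $w_i(y_{-i})\in\mathcal H$ such that $\widehat y_i=\sum_sw_{i,s}(y_{-i})f_{s,i}(y)$ satisfies*
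$$\|y-\widehat y\|^2\le\min_s\|y-f_s(y)\|^2+40(k+1)\log S\quad\text{for all }y\in\mathcal Y^n. \tag{14}$$
*Conversely, let $\mathcal Y=\{-1,1\}$, $0\le k<n$ and $S\ge2$. There are candidates satisfying Assumption 3 for which every leave-one-out predictor has excess error at least $\frac14\min\{n,(k+1)\log S\}$ at some $y$.*

The bound does not depend on the size of $\mathcal Y$. Unlike (8), these weights come from a minimax argument and are not given by a formula.

## 6 Conclusion

For leave-one-out prediction with bounded errors and summable coefficients, not knowing the best of $S$ weights matrices costs order $\log S$ in the worst case, whatever the cross sectional dependence. The same inequality gives the risk optimality of ordinary jackknife averaging when $\Psi_n/\xi_n\to0$. These results concern prediction and do not identify a structural weights matrix. The constants have not been optimized and are too large to be informative in small samples. No simulation evidence is offered.

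## Appendices

Below, $e_i$ is the $i$th unit vector and $\|\cdot\|$ is the Euclidean or spectral norm. In A.1 and A.2 we divide $y$ and all $b_s$ by $M$, so that $M=1$. Write $r_s=r_s(y)$ and $d=y-z$, so that $y^{(i)}=y-d_ie_i$. Since $f_{s,i}$ does not depend on the $i$th outcome, (5) gives
$$d_i=\int r_{s,i}\,q^{(i)}(ds),\qquad\text{and hence}\qquad|d_i|\le1. \tag{A.1}$$

### A.1 A Lemma on the Correction

Define $V_{st}=\|d-r_s\|^2+\|d-r_t\|^2$ and
$$\gamma_{si}=C_s(y)-C_s(y^{(i)})=2d_i(B_s^{\mathrm T}r_s)_i-d_i^2\|B_se_i\|^2.$$
Assumptions 1 and 2 and (A.1) give $-3\Lambda\le\gamma_{si}\le2\Lambda$.

**Lemma 1** *For each pair $(s,t)$ there is a number $Q_{st}\ge V_{st}$, continuous in the pair, such that*
$$\langle d,h^{st}\rangle\ge Q_{st}-4V_{st}, \tag{A.2a}$$
$$\|h^{st}\|^2\le16Q_{st}, \tag{A.2b}$$
$$\sum_id_i^2(\gamma_{si}-\gamma_{ti})^2\le10^4\Lambda^2Q_{st}. \tag{A.2c}$$

*Proof.* Write $B=B_s$, $r=r_s$, $V=V_{st}$ and $g_k=g_k(y)$. Note that $\|g_0\|^2\le2V$.

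The spectral norm of a matrix is at most the geometric mean of its largest absolute row and column sums. Hence $\|B\|\le\Lambda$, $\|G\|\le1$ and $\|P\|\le1/2$. The absolute row and column sums of $G$ are at most 1. The rows and columns of $B_s$ and $B_t$ have norm at most $\Lambda^{1/2}$, so
$$\|GP^ke_i\|\le2^{-k}\Lambda^{-1/2}\qquad(k\ge0).$$
Put $a_i=\Lambda\|Ge_i\|^2\le1$.

*The term (6).* Let $\phi=\phi^{st}(y)$ and $\phi_i^\circ=\phi_i^{st}(y^{(i)})$. The affine map $g_k(\cdot)$ has Jacobian $2\Lambda GP^k$ for every $k\ge0$. With $v_k=GP^ke_i$, this gives $\phi_i^\circ=\phi_i+\kappa_id_i$, where
$$\kappa_i=2\Lambda\sum_{k\ge0}\langle v_k,v_k-v_{k+1}\rangle=\Lambda\Big(\|v_0\|^2+\sum_{k\ge0}\|v_k-v_{k+1}\|^2\Big).$$
The second equality follows by telescoping. Therefore $a_i\le\kappa_i\le1+\frac94\cdot\frac43=4$.

Let $F=\sum_i\kappa_id_i^2$ and $J=\sum_{k\ge0}\|g_{k+1}-g_k\|^2$. The Cauchy–Schwarz inequality gives $\|\phi\|^2\le4J/3$. Since $GP^kr=g_{k+1}$, telescoping again gives
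$$\langle r,\phi\rangle=\sum_{k\ge0}\langle g_{k+1},g_{k+1}-g_k\rangle=\tfrac12(J-\|g_0\|^2)\ge\tfrac12J-V.$$
Also, $|\langle d-r,\phi\rangle|\le(4JV/3)^{1/2}\le J/4+4V/3$. Thus
$$\langle d,\phi^\circ\rangle\ge\tfrac14J+F-\tfrac73V,\qquad\|\phi^\circ\|\le(4J/3)^{1/2}+2F^{1/2}. \tag{A.3}$$

*The term (7).* Let $u=G^{\mathrm T}r$, so that $|u_j|\le1$. Put
$$U=\sum_jr_j^4u_j^2,\qquad\omega_{ij}=(|r_j-d_iB_{ji}|-|B_{ji}|)_+^4.$$
Since $|d_i|\le1$, we have $(|r_j|-2|B_{ji}|)_+^4\le\omega_{ij}\le r_j^4$, and so
$$0\le r_j^4-\omega_{ij}\le8|r_j|^3|B_{ji}|.$$
Write $\psi_i^\circ=\psi_i^{st}(y^{(i)})=\tau_i-\zeta_i$, where
$$\tau_i=\sum_jG_{ij}r_j^4u_j,\qquad\zeta_i=\sum_jG_{ij}\{(r_j^4-\omega_{ij})u_j+d_i\omega_{ij}(G^{\mathrm T}B)_{ji}\}.$$
We have $\|\tau\|^2\le U$ and $\langle r,\tau\rangle=U$. Hence $\langle d,\tau\rangle\ge U-(UV)^{1/2}\ge3U/4-V$.

Next, $|(G^{\mathrm T}B)_{ji}|\le\|Ge_j\|\|Be_i\|\le1$, which gives $|\zeta_i|\le2$. By the Cauchy–Schwarz inequality,
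$$\sum_i|G_{ij}||B_{ji}|\le a_j^{1/2},\qquad\sum_i|G_{ij}||(G^{\mathrm T}B)_{ji}|\le\|Ge_j\|\|B^{\mathrm T}Ge_j\|\le a_j.$$
Let $F'=\sum_ja_jr_j^2$. Since $a_j\le\min(1,\kappa_j)$, we have $F'\le2F+2V$. Therefore
$$\sum_i|\zeta_i|\le8\sum_j|r_j|^3|u_j|a_j^{1/2}+\sum_ja_jr_j^4\le8(UF')^{1/2}+F'\le\tfrac14U+130(F+V).$$
Using $|d_i|\le1$ and $\|\zeta\|^2\le2\sum_i|\zeta_i|$, we obtain
$$\langle d,\psi^\circ\rangle\ge\tfrac12U-130F-131V,\qquad\|\psi^\circ\|^2\le3U+520(F+V). \tag{A.4}$$

*Combining the terms.* Set
$$Q=Q_{st}=J/4+F/2+U/520+V.$$
Since $h^{st}=\phi^\circ+\psi^\circ/260$ and $7/3+131/260<3$, (A.3) and (A.4) give (A.2a). They also give $\|\phi^\circ\|^2\le40Q/3$ and $\|\psi^\circ\|^2\le1560Q$. As $(40/3)^{1/2}+1560^{1/2}/260<4$, (A.2b) follows.

Finally, $B_s^{\mathrm T}r_s-B_t^{\mathrm T}r_t=2\Lambda u+B_t^{\mathrm T}g_0$, so
$$\gamma_{si}-\gamma_{ti}=4\Lambda d_iu_i+2d_i(B_t^{\mathrm T}g_0)_i-2\Lambda d_i^2\langle Ge_i,(B_s+B_t)e_i\rangle.$$
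The last inner product is at most $2a_i^{1/2}$ in absolute value. Moreover, $|d_i^2-r_i^2|\le2|d_i-r_i|$ implies $(\sum_id_i^4u_i^2)^{1/2}\le U^{1/2}+2V^{1/2}$. Hence
$$\Lambda^{-1}\Big\{\sum_id_i^2(\gamma_{si}-\gamma_{ti})^2\Big\}^{1/2}\le4U^{1/2}+4F^{1/2}+11V^{1/2}\le(8320+32+121)^{1/2}Q^{1/2}.$$
This implies (A.2c). ∎

### A.2 Proof of Theorem 1

Let $q=q(\cdot\,;y)$ and $\theta=\eta\Lambda=\delta/10^4$. Integrals without a stated measure are with respect to $q$ or $q\otimes q$. Put $\bar r=\int r_s=y-\bar f(y)$, $\bar V=\iint V_{st}$ and $\bar Q=\iint Q_{st}$. Then $\int\|d-r_s\|^2=\bar V/2\le\bar Q$.

*Change of weights.* The density of $q^{(i)}$ with respect to $q$ is
$$\ell_i(s)=e^{\eta\gamma_{si}}\Big/\int e^{\eta\gamma_{ti}}q(dt)\le e^{5\theta}\le\sqrt2 .$$
Thus $|\ell_i(s)-\ell_i(t)|\le\sqrt2\,\eta|\gamma_{si}-\gamma_{ti}|$. Define
$$\chi_i^2=\int(\ell_i-1)^2=\tfrac12\iint\{\ell_i(s)-\ell_i(t)\}^2\le\eta^2\iint(\gamma_{si}-\gamma_{ti})^2.$$
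The range of $\gamma_{si}$ and (A.2c) give
$$\chi_i\le5\theta,\qquad\sum_id_i^2\chi_i^2\le10^4\theta^2\bar Q. \tag{A.5}$$

*The imputed values.* By (A.1), $d_i-\bar r_i=\int\{\ell_i(s)-1\}(r_{s,i}-d_i)$. The Cauchy–Schwarz inequality and (A.5) yield
$$\langle d,d-\bar r\rangle\le100\theta\bar Q,\qquad\|d-\bar r\|\le5\theta\bar Q^{1/2}. \tag{A.6}$$
Expanding $\|r_s\|^2$ around $d$ and integrating,
$$\|d\|^2=\int C_s-\tfrac12\bar V+2\langle d,d-\bar r\rangle\le\int C_s-\tfrac12\bar V+200\theta\bar Q. \tag{A.7}$$

*The correction.* Let $\bar h_i=\iint\ell_i(s)\ell_i(t)h_i^{st}$, so that $y-\widehat y=d-(\delta/32)\bar h$. Jensen's inequality, $\ell_i\le\sqrt2$ and (A.2b) give $\|\bar h\|^2\le32\bar Q$. Also,
$$\iint\{\ell_i(s)\ell_i(t)-1\}^2=(1+\chi_i^2)^2-1\le4\chi_i^2.$$
By (A.2a), (A.2b) and (A.5),
$$\langle d,\bar h\rangle\ge\iint\langle d,h^{st}\rangle-2\sum_i|d_i|\chi_i\Big\{\iint(h_i^{st})^2\Big\}^{1/2}\ge\bar Q-4\bar V-800\theta\bar Q.$$
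Combining these bounds with (A.7),
$$\|y-\widehat y\|^2\le\int C_s-\Big(\frac12-\frac\delta4\Big)\bar V-\Big(\frac\delta{16}-200\theta-50\delta\theta-\frac{\delta^2}{32}\Big)\bar Q\le\int C_s-\frac{\delta}{160}\bar Q.$$
By (A.6),
$$\|\widehat y-\bar f(y)\|\le\|d-\bar r\|+(\delta/32)\|\bar h\|\le0.18\,\delta\bar Q^{1/2}.$$
Since $0.18^2/6<1/160$, this proves (9).

Jensen's inequality gives $\exp(\eta\int C_s)\le\int e^{\eta C_s}=1/\int e^{-\eta C_s}\pi(ds)$. So, if $\pi$ is uniform on a list of $N$ candidates,
$$\int C_s\,q(ds)\le\min_sC_s+\eta^{-1}\log N. \tag{A.8}$$
This proves (10). ∎

### A.3 Proof of Theorem 2

The upper bound follows from (10) and the fact that any single candidate has error at most $nM^2$.

For the lower bound, let $v=2l+1$ be the largest odd integer not exceeding $\min(\Lambda,n)$, so that $v\ge\min(\Lambda,n)/3$. Form $N=\min(\lfloor\log_2S\rfloor,\lfloor n/v\rfloor)$ disjoint blocks of size $v$. Then $Nv\ge\frac16\min(n,\Lambda\log S)$. Outside the blocks, all outcomes and candidate predictions are zero.

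Independently in each block, draw the outcomes uniformly from the vectors in $\{0,M\}^v$ with $l$ or $l+1$ nonzero elements. Index the candidates by $\sigma\in\{l,l+1\}^N$, with repetitions if needed to reach $S$. For unit $i$ in block $b$, set
$$r_{\sigma,i}(y)=\sum_{j\in b}y_j-M\sigma_b.$$
Assumptions 1 and 2 hold, and for each realization one candidate has zero error.

The other $2l$ units in the block of $i$ contain exactly $l$ nonzero outcomes with probability $(l+1)/(2l+1)\ge1/2$. On that event, $y_i$ has conditional variance $M^2/4$. So every leave-one-out predictor has expected error at least $NvM^2/8$, which proves (11). ∎

### A.4 Proof of Corollary 1

Let $K=(1+c_W)^2$. Since $D_{ii}\ge1$, the matrix $B=D^{-1}A^{\mathrm T}A$ has absolute row and column sums at most $K$. Thus Assumption 1 holds with $\Lambda=K^2$. Let $\widetilde y$ be $y$ with each element truncated to $[-T,T]$. Assumption 2 holds at $\widetilde y$ with $M=2KT$.

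Restrict $\rho$ to multiples of $1/n$. Restrict $X\beta$ to a $T/n$-net, in the supremum norm, of its admissible set. That set is a ball in a space of dimension at most $p$, so the net can be chosen with at most $(3n)^p$ points. The resulting list has at most $S(3n)^{p+1}$ candidates.

In the supremum norm, the residual at $\widetilde y$ is $c_1T$-Lipschitz in $\rho$ and $c_1$-Lipschitz in $X\beta$, where $c_1$ depends only on $c_W$. Rounding to the grid therefore changes a criterion at $\widetilde y$ by at most $4c_1MT$.

Apply (10) to this list and $\widetilde y$, and truncate the predictions to $[-T,T]$. The truncation does not increase $\|\widetilde y-\widehat y\|^2$, and $\widehat y$ is still a leave-one-out predictor. Let $Z=\sum_iy_i^21\{|y_i|>T\}$. Then
$$\|y-\widehat y\|^2\le\|\widetilde y-\widehat y\|^2+4Z,$$
and, for every point of $\Theta$,
$$C_{s,\rho,\beta}(y)\ge C_{s,\rho,\beta}(\widetilde y)-2MK\sum_i|y_i-\widetilde y_i|\ge C_{s,\rho,\beta}(\widetilde y)-4K^2Z.$$
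These inequalities give (12). ∎

### A.5 Proof of Theorem 3

(i) Assumptions 1 and 2 are preserved under convex combinations. So Theorem 1 applies to the family $\{f_w\}$ with any $\pi$ on $\mathcal H$. We first find a nonrandom $\pi$ such that
$$\int C(w)\,q(dw)\le C(\widehat w)+\Psi_n/\delta. \tag{A.9}$$

For the first term in $\Psi_n$, take $\pi$ uniform on $\mathcal H$ and argue as in Kalai and Vempala (2006). Let $H(x)=C(\widehat w+x)-C(\widehat w)$ and $Z(\eta)=\int_{\mathcal H-\widehat w}e^{-\eta H(x)}dx$. Then
$$\eta^{S-1}Z(\eta)=\int_{\eta(\mathcal H-\widehat w)}e^{-\eta H(x/\eta)}dx.$$
By convexity and $H(0)=0$, both the domain and the integrand increase with $\eta$. Differentiating the logarithm gives $\int C\,dq-C(\widehat w)\le(S-1)/\eta$, as required.

For the second term, use Maurey's sampling argument. Draw $k$ candidates independently with probabilities $\widehat w$. The criterion of their average has expectation at most $C(\widehat w)+nM^2/k$. Take $\pi$ uniform on the list of all $S^k$ such averages. By (A.8),
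$$\int C\,dq-C(\widehat w)\le\delta^{-1}M^2(n/k+10^4\Lambda k\log S).$$
Let $x=\{n/(10^4\Lambda\log S)\}^{1/2}$. If $x\ge1$, the choice $k=\lceil x\rceil$ bounds this by $300\delta^{-1}M^2(n\Lambda\log S)^{1/2}$. If $x<1$, the trivial bound $nM^2$ is smaller than that quantity. This proves (A.9).

Taking expectations in (9) and using (4) and (A.9),
$$E\|\widehat y-m\|^2+(6\delta)^{-1}E\|\widehat y-\bar f\|^2\le\xi_n+\Psi_n/\delta.$$
The vector $f_{\widehat w}$ is the projection of $y$ onto a convex set that contains $\bar f$. Hence
$$\|\bar f-f_{\widehat w}\|^2\le\|y-\bar f\|^2-C(\widehat w)\le\int C\,dq-C(\widehat w)\le\Psi_n/\delta.$$
By the Cauchy–Schwarz inequality,
$$L(\widehat w)\le(1+7\delta)\{\|\widehat y-m\|^2+(6\delta)^{-1}\|\widehat y-\bar f\|^2+\delta^{-1}\|\bar f-f_{\widehat w}\|^2\}.$$
This gives (13). The limit statement follows by letting $n\to\infty$ and then $\delta\to0$.

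(ii) Let $o$ minimize $R_s$, and put $K=10^4M^2\Lambda\log S$. Apply (10) to the $S$ midpoints $(f_s+f_o)/2$. The midpoint with $s=\widehat s$ has criterion at most $C_o-\frac14\|f_{\widehat s}-f_o\|^2$. Taking expectations and using (4),
$$0\le R_o-\tfrac14E\|f_{\widehat s}-f_o\|^2+K.$$
The triangle inequality gives $\{E(L_{\widehat s})\}^{1/2}\le R_o^{1/2}+2(R_o+K)^{1/2}$, which proves (ii).

(iii) Let $n$ be odd and let $y$ be uniform on the vectors in $\{-1,1\}^n$ whose sum is $\pm1$. The two candidates predict the constants $1$ and $-1$.

If the sum is $1$, the first candidate is selected. In that case $m_i=0$ for the $(n+1)/2$ units with $y_i=1$, and $m_i=-1$ for the others. The selected candidate has loss $(5n-3)/2$, and the other has loss $(n+1)/2$. The case of sum $-1$ is symmetric. Hence $E(L_{\widehat s})=(5n-3)/2$ and $R_1=R_2=(3n-1)/2$. ∎

### A.6 Proof of Theorem 4

The weight rules form a compact convex set in a finite dimensional space, as do the distributions on $\mathcal Y^n$. The expected excess error is continuous, convex in the rule and linear in the distribution. By the minimax theorem (Sion, 1958), the minimum over rules and the maximum over distributions can be interchanged. It therefore suffices to find, for each distribution, a rule that satisfies (14) in expectation.

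Let $C_s(y)=\|y-f_s(y)\|^2$, $\eta=1/\{40(k+1)\}$ and $q_s(y)\propto e^{-\eta C_s(y)}$. Fix $i$ and form $y'$ by redrawing $y_i$ from its conditional distribution given $y_{-i}$. As in Chatterjee (2007), we use the exchangeability of $(y,y')$. Take $w_i(y_{-i})=E\{q(y')\mid y_{-i}\}$, defined arbitrarily off the support.

Write $q_s=q_s(y)$, $q_s'=q_s(y')$, $\bar f_i=\sum_sq_sf_{s,i}$, $\bar f_i'=\sum_sq_s'f_{s,i}$ and $g^{st}=f_s-f_t$. Jensen's inequality and $E(\bar f_i'^2)=E(\bar f_i^2)$ give
$$E(y_i-\widehat y_i)^2\le E(y_i-\bar f_i')^2\le E(y_i-\bar f_i)^2+2E|\bar f_i-\bar f_i'|. \tag{A.10}$$
Moreover,
$$2(\bar f_i-\bar f_i')=\sum_{s,t}(q_sq_t'-q_tq_s')g_i^{st}.$$

Since $|C_s(y)-C_s(y')|\le4(k+1)$, each ratio $q_s'/q_s$ lies in $[e^{-1/5},e^{1/5}]$. So both $q_sq_t'$ and $q_tq_s'$ are at most $e^{1/5}\min(q_sq_t,q_s'q_t')$.

Let $N_i^{st}$ consist of $i$ and the units whose prediction under $s$ or $t$ depends on $y_i$. The $j$th term of $C_s-C_t$ is at most $4|g_j^{st}|$ in absolute value, and it is the same at $y$ and $y'$ unless $j\in N_i^{st}$. Thus
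$$\Big|\log\frac{q_sq_t'}{q_tq_s'}\Big|\le4\eta\sum_{j\in N_i^{st}}\{|g_j^{st}(y)|+|g_j^{st}(y')|\}.$$
Now use $|a-b|\le\max(a,b)|\log(a/b)|$, the identity $g_i^{st}(y)=g_i^{st}(y')$ and exchangeability. They give
$$2E|\bar f_i-\bar f_i'|\le8\eta e^{1/5}E\sum_{s,t}q_sq_t|g_i^{st}|\sum_{j\in N_i^{st}}|g_j^{st}|.$$
The matrix with entries $1\{j\in N_i^{st}\}$ has row and column sums at most $2k+1$. Also, $8\eta e^{1/5}(2k+1)\le1/2$. Summing (A.10) over $i$,
$$E\|y-\widehat y\|^2\le E\Big\{\|y-\bar f\|^2+\tfrac12\sum_{s,t}q_sq_t\|g^{st}\|^2\Big\}=E\sum_sq_sC_s.$$
Inequality (A.8) completes the proof of (14).

The converse uses the familiar parity construction. Form $N=\min\{\lfloor\log_2S\rfloor,\lfloor n/(k+1)\rfloor\}$ blocks of $k+1$ independent uniform signs. Set all other outcomes and candidate predictions to 1. For $\sigma\in\{-1,1\}^N$, candidate $\sigma$ predicts $\sigma_b\prod_{j\in b,\,j\ne i}y_j$ for unit $i$ in block $b$.

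For each realization, one candidate has zero error. Every leave-one-out predictor has expected error at least $N(k+1)\ge\frac14\min\{n,(k+1)\log S\}$. ∎

## Reference

Barnhard, H. (2026). Assumption-lean shrinkage and model averaging for spatial parameters. arXiv:2606.12324.

Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46, 30-59.

Bellec, P.C. & C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49, 1864-1903.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B* 36, 192-236.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* 24, 179-195.

Cesa-Bianchi, N. & G. Lugosi (2006). *Prediction, Learning, and Games.* Cambridge University Press.

Chatterjee, S. (2007). Estimation in spin glasses: A first step. *Annals of Statistics* 35, 1931-1946.

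Cliff, A.D. & J.K. Ord (1973). *Spatial Autocorrelation.* Pion, London.

Dagan, Y., C. Daskalakis, N. Dikkala & A.V. Kandiros (2021). Learning Ising models from one or multiple samples. *Proceedings of the 53rd ACM Symposium on Theory of Computing.*

Forster, J. & M.K. Warmuth (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* 64, 76-102.

Hansen, B.E. & J.S. Racine (2012). Jackknife model averaging. *Journal of Econometrics* 167, 38-46.

Høgsgaard, M.M., P. Rebeschini & T. Wegel (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.

Kalai, A.T. & S. Vempala (2006). Simulated annealing for convex optimization. *Mathematics of Operations Research* 31, 253-266.

Kelejian, H.H. & I.R. Prucha (2007). The relative efficiencies of various predictors in spatial econometric models containing spatial lags. *Regional Science and Urban Economics* 37, 363-374.

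Leung, G. & A.R. Barron (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory* 52, 3396-3410.

Ordentlich, E. (2013). Denoising as well as the best of any two denoisers. *Proceedings of the IEEE International Symposium on Information Theory.*

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8, 171-176.

Tsybakov, A.B. (2003). Optimal rates of aggregation. *Learning Theory and Kernel Machines*, 303-313. Springer.

Vovk, V. (1990). Aggregating strategies. *Proceedings of the Third Annual Workshop on Computational Learning Theory.*

Weissman, T., E. Ordentlich, G. Seroussi, S. Verdú & M.J. Weinberger (2005). Universal discrete denoising: Known channel. *IEEE Transactions on Information Theory* 51, 5-28.

Zhang, X., A.T.K. Wan & G. Zou (2013). Model averaging by jackknife criterion in models with dependent data. *Journal of Econometrics* 174, 82-94.

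Zhang, X. & J. Yu (2014). Spatial weights matrix selection and model averaging for spatial autoregressive models. Manuscript of September 27, 2014. A later version appeared in *Journal of Econometrics* 203 (2018), 1-18.
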